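# Distributed Stochastic Approximation for Global Optimization: Inverse-Square Gossip Is Critical

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which minimizer of a nonconvex sum is selected by the distributed Robbins–Monro algorithm, where agents alternate a projected stochastic gradient step and a gossip step. The algorithm is left unchanged: its step sizes decrease polynomially, and it uses neither annealing nor function values. The $N$ agents sit on a circle and gossip at a rate which decays as a power $\sigma$ of their distance. We show that *i)* for $\sigma=2$, all agents converge to the **global** minimizer with probability tending to one as $N\to\infty$. This holds in any dimension and for heterogeneous smooth costs, provided that the minimizer is unique and nondegenerate. The initial condition is arbitrary when the noise has full support. *ii)* For every $\sigma>2$, including nearest-neighbor gossip, a bounded number of badly initialized agents can drive an arbitrarily large network, otherwise started at the global minimizer, away from it forever. *iii)* Networks with a uniform spectral gap can be trapped by any nondegenerate local minimizer. The main tool is a Harnack inequality for the value of the objective along the network.

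## 1. Introduction

The stochastic approximation scheme of Robbins and Monro [1] minimizes a function $f$ by moving against noisy observations of its gradient. Its step sizes are usually square summable, so the noise has a finite total effect. If $f$ is not convex, the scheme is therefore a local method, and any strict local minimizer may capture it.

In the distributed version, which goes back to [2], each agent runs its own recursion and averages its estimate with those of others, typically by random gossip [3]. Convex problems are treated in [4]. Bianchi and Jakubowicz [5, 6] removed convexity and obtained convergence to the Kuhn–Tucker points, even when communication becomes rare. They note that global optimality is then no longer guaranteed. In the unconstrained case they also give a central limit theorem whose covariance does not depend on the network. Convergence to local minimizers was later proved in [7]. The global guarantees that we know of change the method. Annealing adds noise with a non-summable variance [8, 9], while consensus-based and swarm methods compare function values [10, 11]. The possibility that coupling helps gradient systems to leave poor minima has been explored numerically and through effective models [12, 13, 14].

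Here we return to the algorithm of [5] and to the problem
$$\min_{\theta\in G} f(\theta),\qquad f:=\frac1N\sum_{i=1}^N f_i, \tag{1}$$
where $G\subset\mathbb R^d$ is compact and convex, and agent $i$ only observes noisy gradients of $f_i$. None of these functions is assumed convex.

We show that the network decides which minimizer is reached. If agents on a large circle gossip at a rate inversely proportional to their squared distance, the algorithm solves (1) globally with high probability (Theorem 1). No faster power-law decay gives the same guarantee (Theorem 2), and neither does a well-connected network (Theorem 3).

The mechanism is as follows. On a large circle, agents agree locally long before they agree globally. An arc which has found the global minimizer then invades the rest. For $d\ge2$ there is an obstacle, since the estimates along an arc may form a loop around a hill of $f$. For $1<\sigma<3$, a loop of width $\rho$ costs about $\rho$ in objective value and $\rho^{2-\sigma}$ in disagreement. If $\sigma>2$, these costs balance and the loop persists. If $\sigma=2$, nothing prevents it from shrinking.

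Invasion by the deepest well is classical for reaction–diffusion equations [15], and the use of weighted energies for systems comes from that literature, see [16]. Related mechanisms appear in local interaction games [17] and spatially coupled codes [18]. Power-law gossip was introduced in [19]. The scaling argument above is Derrick's [20]. Our Harnack inequality builds on the Hamiltonian identities for the half-Laplacian [21, 22] and on the Hopf differential, as used for half-harmonic maps [23]. The use of a Moreau envelope as a Lyapunov function is taken from [24].

Section 2 describes the algorithm and the model. Section 3 states the results, which are proved in Sections 4 and 5. Section 6 applies them to power allocation.

## 2. The Algorithm and the Network

### 2.1 The Iteration

Agents are labelled by their seats $i\in\mathbb Z_N$ on a circle. They start at an integer time $s\ge0$ from points $\theta_{s,i}\in G$. A larger $s$ simply means smaller initial steps. For $n>s$, they perform

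**[Local step]** $\quad\tilde\theta_{n,i}=P_G[\theta_{n-1,i}+\gamma_nY_{n,i}]$,

**[Gossip step]** $\quad\theta_{n,i}=\sum_jW_n(i,j)\,\tilde\theta_{n,j}$.

Here $P_G$ is the Euclidean projection and $W_n$ is a random stochastic matrix. We write $\theta_n=(\theta_{n,i})_i$. The normal cone is $\mathcal N_G(\theta)=\{\nu:\nu\cdot(\theta-\theta')\ge0\ \ \forall\theta'\in G\}$.

### 2.2 Models for the Observations and the Gossip

Let $\mathcal F_n$ be generated by the seating and by all variables up to time $n$. We write $\mathbb E_n$ and $\mathrm{Var}_n$ for the conditional mean and variance.

**Assumption 1.**

a) Each $\nabla f_i$ is $M$-Lipschitz on $\mathbb R^d$ and bounded by $M$ on $G$. The $N$ functions are assigned to the seats in uniformly random order.

b) $W_n$ is independent of $\mathcal F_{n-1}$. Given $\mathcal F_{n-1}$, the variables $W_n,Y_{n,1},\dots,Y_{n,N}$ are independent, $\mathbb E_{n-1}Y_{n,i}=-\nabla f_i(\theta_{n-1,i})$ and $\mathbb E_{n-1}|Y_{n,i}|^2\le M^2$.

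The random seating is drawn once. It replaces any similarity condition on the $f_i$.

**Assumption 2.** The step size is $\gamma_n=\gamma_0n^{-\xi}$ and the communication intensity is $p_n=p_0n^{-\eta}$, where $\gamma_0>0$, $0<p_0\le1$, $1/2<\xi<1$ and $0\le\eta<2\xi-1$.

Thus $\sum\gamma_n^2/p_n<\infty$. For $\xi<1$, this range contains the range $\eta<\xi-1/2$ of [5].

Let $J$ be an even, positive, summable function on $\mathbb Z\setminus\{0\}$, with sum $\bar J$. For distinct seats, put $J_{ij}=\sum_{k\equiv j-i}J(k)$, and let
$$e_i(x)=\sum_{j\ne i}J_{ij}|x_j-x_i|^2 .$$
We say that $\Psi:G^N\to\mathbb R$ *has coefficients* $(c_i)$ if $|\Psi(x)-\Psi(x')|\le\sum_ic_i|x_i-x_i'|$.

**Assumption 3.**

a) $k^2J(k)\to1$ as $|k|\to\infty$.

b) $W_n(i,i)\ge1/2$, and $\mathbb EW_n(i,j)=p_nJ_{ij}$ for $i\ne j$.

c) If $\Psi$ has coefficients $(c_i)$ and $x\in G^N$, then $\mathrm{Var}\,\Psi(W_nx)\le Mp_n\sum_ic_i^2e_i(x)$.

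For $J(k)=k^{-2}$ we have $J_{ij}=\big(\frac N\pi\sin\frac{\pi(i-j)}N\big)^{-2}$. This is the inverse squared Euclidean distance between agents evenly spaced on a circle of perimeter $N$. Condition c) is trivial for deterministic weights. It also holds for pairwise gossip.

**Lemma 1.** *If $p_0\bar J\le1/8$, then A3b–c) hold, with a universal constant in c), for a scheme in which disjoint random pairs average their estimates.*

*Proof.* Let $c\le1/(2\bar J)$. Independently of the others, agent $i$ calls $j$ with probability $b_{ij}=cJ_{ij}/(1+cJ_{ij})$, and calls nobody with the remaining probability $1-b\ge1/2$. A call succeeds if its recipient calls nobody and receives no other call. Successful calls form a matching, and matched agents average.

The call $i\to j$ succeeds with probability $cJ_{ij}(1-b)\Pi$, where $\Pi=\prod_{k\ne j}(1-b_{kj})\ge1/2$ does not depend on $j$. Choosing $c$ so that $c(1-b)\Pi=p_n$ gives b).

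Resampling one agent's choice destroys at most two successful calls and creates at most two. A given successful call is destroyed, on average, by at most $2+b$ of the $N$ resamplings. Each pair $\{k,l\}$ created or destroyed contributes at most $(c_k+c_l)|x_k-x_l|/2$ to the change in $\Psi$. Exchangeability and the Efron–Stein inequality give c). ∎

## 3. Global Optimization

### 3.1 Assumptions on the Problem

**Assumption 4.** There are $\theta_*\in G$ and $\mu,r>0$ such that, for $\theta\in G$:

a) $f(\theta)-f(\theta_*)\ge\mu|\theta-\theta_*|^2$;

b) $\nabla f(\theta)\cdot(\theta-\theta_*)\ge\mu|\theta-\theta_*|^2$ whenever $|\theta-\theta_*|\le r$.

This holds if $f$ is $C^2$ with a unique global minimizer at which its Hessian is positive definite. It does not restrict the number of local minimizers or the barriers between them.

If $G$ is a polytope and $f$ is any $C^2$ function, A4 holds for $f(\theta)+v\cdot\theta$ for almost every $v$. Indeed, a) follows from Alexandrov's theorem applied to the convex conjugate of $f|_G$. On a polytope, a) implies b) with a smaller $\mu$, by Taylor expansion.

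Some agents must also have a chance to come near $\theta_*$.

**Assumption 5.** One of the following holds.

a) Given $\mathcal F_{n-1}$, each $Y_{n,i}$ has a density bounded below by a fixed positive continuous function $q$.

b) Given the seating, the points $\theta_{s,i}$ are independent, and $\mathbb P(|\theta_{s,i}-\theta_*|\le\delta)\ge q(\delta)>0$ for all $\delta>0$ and $1\le i\le N/2$.

Case a) covers Gaussian noise and allows any initial condition. Case b) covers uniform initialization on $G$ and needs no noise.

### 3.2 Convergence to the Global Minimizer

We call $(G,J,M,\mu,r,\gamma_0,p_0,\xi,\eta)$ *the data*, and set
$$\chi=\frac{2\xi-\eta-1}{\xi-\eta}\in(0,1).$$

**Theorem 1.** *Assume A1–A4. There is an integer $n_0$, depending only on the data, with the following property. If A5a) holds, or if A5b) holds and $s\ge n_0$, then*
$$\mathbb P\Big(\lim_{n\to\infty}\theta_{n,i}=\theta_*\ \text{ for all } i\Big)\ \ge\ 1-CN^{-\chi},$$
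*where $C$ depends only on the data, $q$ and $s$.*

In case a), nothing is tuned to $f$ or to $N$, and all agents may start at the same spurious local minimizer. The constant $C$ is not explicit, and our proof needs $N$ at least exponential in $d$. The theorem identifies the limit of the algorithm and makes no claim of computational efficiency.

### 3.3 Role of the Topology

Let $J(k)=|k|^{-\sigma}$ with $\sigma\in(2,\infty]$, where $\sigma=\infty$ means nearest neighbors.

**Theorem 2.** *For each $\sigma\in(2,\infty]$, there are a compact convex $G\subset\mathbb R^3$, a smooth $f$ satisfying A4 and $\varepsilon>0$ with the following property. Take $f_i=f$, exact gradients, A2 with $p_0\bar J\le1/2$, and deterministic weights $W_n(i,j)=p_nJ_{ij}$. For every large $s$ there is $k$ such that, for all large $N$, some initial condition with at least $N-k$ agents at $\theta_*$ leads to*
$$\liminf_{n\to\infty}f(\theta_{n,i})\ \ge\ f(\theta_*)+\varepsilon/2\qquad\text{for all } i .$$

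This example satisfies every hypothesis of Theorem 1 in case A5b), except those on the kernel $J$. The exponent 2 in Theorem 1 therefore cannot be increased.

At the other extreme, let $W_n$ be doubly stochastic and let $\rho_n<1$ be the spectral radius of $\mathbb E(W_n^TW_n)-\mathbf 1\mathbf 1^T/N$.

**Theorem 3.** *Assume A1 and $\sum\gamma_n=\infty$. Let $\theta_\circ$ satisfy A4b) in place of $\theta_*$, and let all agents start at $\theta_\circ$. Then they all converge to $\theta_\circ$ with probability at least $1-C\sum_{n>s}\gamma_n^2/(1-\rho_n)$, where $C$ depends only on $G$, $M$ and $r$.*

Complete graphs, expanders and normalized power laws with $\sigma<1$ allow $1-\rho_n\ge cp_n$ uniformly in $N$. Under A2 and for large $s$, they stay trapped with probability at least $0.99$, whatever $N$ is. With the same steps, the same start and Gaussian noise, the inverse-square circle reaches $\theta_*$ with probability tending to one.

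We do not treat the exponents $1\le\sigma<2$, the step exponent $\xi=1$, or noise of full support when $\sigma>2$.

## 4. Proof of Theorem 1

We translate so that $\theta_*=0$ and $f(0)=0$. Until Step 7, $C$ denotes constants depending only on the data. We may assume that $N$ is large.

Configurations are extended periodically to $\mathbb Z$. For any bounded sequence $x$ on $\mathbb Z$, put
$$(Lx)_i=\sum_kJ(k)(x_i-x_{i+k}),\qquad e_i(x)=\sum_kJ(k)|x_{i+k}-x_i|^2 .$$
Then $\mathbb EW_n=I-p_nL$, and $2x_i\cdot(Lx)_i=e_i(x)+(L|x|^2)_i$.

We record three facts about the transition from time $n$, writing $\gamma,p,W$ for $\gamma_{n+1},p_{n+1},W_{n+1}$. Since $P_G$ is nonexpansive,
$$\tfrac12e_i(\theta_n)-C\gamma^2\le\mathbb E_ne_i(\tilde\theta_{n+1})\le2e_i(\theta_n)+C\gamma^2. \tag{2}$$

Next, $|(Wy)_i|^2=\sum_jW(i,j)|y_j|^2-\frac12\sum_{j,k}W(i,j)W(i,k)|y_j-y_k|^2$. Keeping only the terms with $j=i$ or $k=i$ in the last sum gives, for fixed $y$,
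$$\mathbb E|(Wy)_i|^2\le|y_i|^2-p\,(L|y|^2)_i-\tfrac p2e_i(y). \tag{3}$$

Finally, if $\Psi$ has coefficients $(c_i)$, then
$$\mathrm{Var}_n\Psi(\theta_{n+1})\le C\sum_{i\in\mathbb Z_N}c_i^2\big(p\,e_i(\theta_n)+\gamma^2\big). \tag{4}$$
Indeed, the variance due to $W$ is bounded by A3c) and (2). The function $y\mapsto\mathbb E\Psi(Wy)$ has coefficients $(\mathbb EW)^Tc$, of Euclidean norm at most $|c|$. The Efron–Stein inequality then bounds the variance due to $Y_{n+1}$.

**Step 1:** *Agreement and local convergence.*

A bar denotes an average over $\mathbb Z_N$. Let $\Delta(x)=\frac1N\sum_i|x_i-\bar x|^2$.

**Lemma 2.** *For $n_1\ge s$, the sum $\Sigma=\sum_{n\ge n_1}p_{n+1}\bar e(\theta_n)$ satisfies $\mathbb E_{n_1}\Sigma\le CN^{1-\chi}$. Almost surely $\Delta(\theta_n)\to0$, and $\theta_n\to0$ on the event $\{\limsup|\bar\theta_n|<r\}$.*

*Proof.* Since $J_{ij}\ge1/(CN^2)$, we have $\Delta\le CN\bar e$. Let $y_n^2=\mathbb E_{n_1}\Delta(\theta_n)$ and $\tilde y_n^2=\mathbb E_{n_1}\Delta(\tilde\theta_n)$. Then $\tilde y_n\le y_{n-1}+M\gamma_n$. Summing (3) for the centered configuration gives
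$$\tfrac12p_n\mathbb E_{n_1}\bar e(\tilde\theta_n)\le\tilde y_n^2-y_n^2\le y_{n-1}^2-y_n^2+2M\gamma_n\tilde y_n .$$
The last term is at most $\frac14p_n\mathbb E_{n_1}\bar e(\tilde\theta_n)+C\min(\gamma_n,N\gamma_n^2/p_n)$. Splitting at $n=N^{1/(\xi-\eta)}$ shows that these minima sum to at most $CN^{1-\chi}$. With (2), this proves the first claim.

It follows that $\sum p_{n+1}\Delta(\theta_n)$ is finite a.s. By Cauchy–Schwarz, so is $\sum\gamma_{n+1}\sqrt{\Delta(\theta_n)}$. Moreover
$$\mathbb E_n\Delta(\theta_{n+1})\le\Delta(\theta_n)+2M\gamma\sqrt{\Delta(\theta_n)}+M^2\gamma^2 .$$
By the Robbins–Siegmund theorem [25], $\Delta(\theta_n)$ converges. Its limit is zero because $\sum p_n=\infty$.

Let $Q_n=\frac1N\sum_i|\theta_{n,i}|^2=|\bar\theta_n|^2+\Delta(\theta_n)$. As $\mathbb EW$ is doubly stochastic,
$$\mathbb E_nQ_{n+1}\le Q_n-2\gamma\,\bar\theta_n\cdot\nabla f(\bar\theta_n)+C\gamma\sqrt{\Delta(\theta_n)}+M^2\gamma^2. \tag{5}$$
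On the event that $|\bar\theta_n|\le r$ eventually, A4b) and [25] show that $Q_n$ converges and that $\sum\gamma_{n+1}Q_n<\infty$. Hence $Q_n\to0$. ∎

**Step 2:** *A Harnack inequality for stationary profiles.*

Let $P_y(t)=y/(\pi(y^2+t^2))$ be the Poisson kernel, and let $|\partial|$ be the square root of $-d^2/dt^2$. A *stationary profile* is a measurable $\zeta:\mathbb R\to G$ such that the distribution $\psi:=\pi|\partial|\zeta$ is a function, $|\psi|\le M$, and
$$-\psi-\nabla f(\zeta)\in\mathcal N_G(\zeta)\quad\text{a.e.} \tag{6}$$

**Lemma 3.** *Let $\zeta$ be a stationary profile and $H(t,y)=(P_y*f(\zeta))(t)$. Then*
$$\sup_tH(t,1)\le e^{\pi/\mu}H(0,1). \tag{7}$$
*There is $\epsilon_*>0$, depending only on the data, such that $H(0,1)\le\epsilon_*$ implies $\zeta=0$.*

*Proof.* Let $X(t,y)=(P_y*\zeta)(t)$. The $\mathbb C^d$-valued function $\varphi=X_t-\mathrm iX_y$ is holomorphic in the upper half-plane. Testing the definition of $\psi$ against $P_y$, which is a limit of test functions in $W^{2,1}$, gives $\operatorname{Im}\varphi=P_y*\psi/\pi$. Since $|\nabla_{t,y}P_y|=P_y/y$, A4a) gives
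$$|\varphi|^2\le y^{-2}P_y*|\zeta|^2\le H/(\mu y^2). \tag{8}$$

We use two facts on Hardy spaces of the disc [26], transported conformally to the half-plane. A holomorphic function with bounded imaginary part lies in $H^2$, with norm controlled by that bound and by its value at the center. A function in $H^1$ is the Poisson integral of its boundary values.

Taking $a+\mathrm i$ as the center and letting $y\to0$, we find that $\zeta$ is locally absolutely continuous, that $\varphi$ has boundary values $\zeta'+\mathrm i\psi/\pi$, and that
$$\int|\zeta'(t)|^2P_1(t-a)\,dt\le C\qquad\text{for all }a. \tag{9}$$

Where $\zeta$ is differentiable, $\zeta'$ is orthogonal to $\mathcal N_G(\zeta)$. By (6), $\zeta'\cdot\psi=-(f\circ\zeta)'$ a.e. The function $\Phi=\sum_{k\le d}\varphi_k^2$ lies in $H^1$, and its imaginary part has boundary values $\frac2\pi\zeta'\cdot\psi$. Therefore $\operatorname{Im}\Phi=-\frac2\pi H_t$.

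The holomorphic function $H_t-\mathrm iH_y-\frac{\mathrm i\pi}2\Phi$ thus has zero real part. It tends to zero as $y\to\infty$, so it vanishes. By (8),
$$|\nabla H|\le\frac{\pi}{2\mu y^2}\,H .$$
Integrate this from $(0,1)$ up to height $y$, then horizontally, then down to $(t,1)$. Letting $y\to\infty$ gives (7).

If $H(0,1)\le\epsilon_*$, then (7) gives $\int_a^{a+1}|\zeta|^2\le C\epsilon_*$ for every $a$. By (9), $|\zeta|\le r$ everywhere if $\epsilon_*$ is small. Then (6) and A4b) give $\zeta\cdot\psi\le-\mu|\zeta|^2$. By convexity,
$$P_\tau*|\zeta|^2-|\zeta|^2\ge2\zeta\cdot(P_\tau*\zeta-\zeta),$$
and $(P_\tau*\zeta-\zeta)/\tau\to-\psi/\pi$ boundedly a.e. as $\tau\to0$. Convolving with $P_y$, we obtain
$$\partial_y(P_y*|\zeta|^2)\ge\frac{2\mu}\pi P_y*|\zeta|^2 .$$
Since $P_y*|\zeta|^2$ is bounded, it is zero. ∎

**Step 3:** *The energy around one seat.*

Fix a center $a\in\mathbb Z$ and numbers $\kappa\ge1$, $R\ge3$. Put $\Lambda=R\kappa$ and $w_i=P_\Lambda(i-a)$. For $|k|\le\Lambda$ and $1\le y\le\Lambda$,
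$$1\le\sum_iw_i\le2,\qquad|w_{i+k}-w_i|\le\frac{2|k|}\Lambda w_i,\qquad\frac{w_i}C\le\sum_jP_y(i-j)w_j\le Cw_i, \tag{10}$$
$$\sum_{|k|>\Lambda}J(k)(w_i+w_{i+k})\le\frac{Cw_i}\Lambda,\qquad|(Lw)_i|\le\frac{Cw_i}\Lambda . \tag{11}$$

The first two bounds in (10) are direct, and the lower bound in the third comes from the terms $|i-j|\le y$. For the upper bound, take $a=0$. If $|i|\le\Lambda$ or $|j|\ge|i|/2$, then $w_j\le4w_i$, and otherwise $P_y(i-j)\le8w_i$. For (11), use $J(k)\le CP_\Lambda(k)/\Lambda$ when $|k|>\Lambda$, and $|w_{i+k}+w_{i-k}-2w_i|\le Cw_ik^2/\Lambda^2$ when $|k|\le\Lambda$.

Let $(x,y)=\sum_{i\in\mathbb Z}w_i\,x_i\cdot y_i$, with norm $\|\cdot\|$. Define
$$D(x)=\kappa\sum_iw_ie_i(x),\qquad\mathcal E(x)=\tfrac14D(x)+\sum_iw_if(x_i).$$
By (11) and the symmetry of $L$,
$$\big|\kappa(x,Lx)-\tfrac12D(x)\big|\le C\|x\|^2/R. \tag{12}$$

With $\lambda=4M$, define for $u\in G^{\mathbb Z}$ the Moreau envelope
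$$V(u)=\min_{z\in G^{\mathbb Z}}\Big\{\mathcal E(z)+\tfrac\lambda2\|u-z\|^2\Big\}.$$
The minimum is attained, by compactness in the product topology. By A4a), $c_*\|u\|^2\le V(u)\le2M\|u\|^2$ with $c_*=\min(\mu/2,M)$.

Let $z$ be a minimizer and $h=u-z$. Varying one coordinate of $z$ gives
$$\kappa(Lz)_i+\nabla f(z_i)+\nu_i=\lambda h_i-F_i,\qquad\nu_i\in\mathcal N_G(z_i), \tag{13}$$
where
$$F_i=\frac\kappa2\sum_kJ(k)\frac{w_{i+k}-w_i}{w_i}(z_i-z_{i+k}).$$
The terms $|k|\le\kappa$ contribute at most $C\sqrt{\kappa e_i(z)}/R$, by Cauchy–Schwarz. The terms $\kappa<|k|\le\Lambda$ contribute at most $C\log R/R$, and the others at most $C/R$. Hence
$$\|F\|\le C\log R/R\qquad\text{whenever }V(u)\le1. \tag{14}$$

**Step 4:** *No near-equilibrium has a small positive energy.*

**Lemma 4.** *For every sufficiently small $\epsilon>0$ there is $R_0$, depending only on $\epsilon$ and the data, such that $R,\kappa\ge R_0$ and $V(u)\in[\epsilon/2,2\epsilon]$ imply $\|h\|\ge R^{-3/4}$.*

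*Proof.* Otherwise there is a sequence of counterexamples, with $a=0$ and $R,\kappa\to\infty$. The pair $(f,\theta_*)$ may vary along it. In the original coordinates, a subsequence converges in $C^1_{\rm loc}\times G$ to a pair satisfying the same bounds, so we suppress this dependence.

Let $g=\lambda h-F$. Eventually $\|g\|\le CR^{-3/4}$ and $\mathcal E(z)\in[\epsilon/4,2\epsilon]$. Since $\nu_i\cdot(Lz)_i\ge0$, (13) gives
$$\kappa|(Lz)_i|\le M+|g_i|. \tag{15}$$
Put $v_j=\sum_iP_\kappa(i-j)f(z_i)$. By (10), $|v_{j+1}-v_j|\le C/\kappa$, and $\min_{|j|\le\Lambda}v_j\le C_1\epsilon$ for a constant $C_1$. We require $2C_1\epsilon\le\epsilon_*$, and claim that
$$\max_{|j|\le A\Lambda}v_j\to0\qquad\text{for every }A\ge1. \tag{16}$$

Suppose not. Since $v$ has small increments, along a subsequence there are $\epsilon'>0$ and sites $|j|\le A\Lambda$ with $v_j\in[\epsilon',\epsilon_*]$. Regard sequences as functions of $t$ through $i=j+\lfloor\kappa t\rfloor$. On a bounded $t$-interval we eventually have $w_i\ge1/(C_A\Lambda)$, so
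$$\int|g|^2dt\le C_AR\|g\|^2\to0 .$$

Let $\phi$ be a test function, and $\phi_i=\phi((i-j)/\kappa)$. By A3a), $\kappa(L\phi)_i$ is bounded by $C_\phi/(1+t^2)$. As a Riemann sum, it converges to
$$\int_0^\infty\frac{2\phi(t)-\phi(t+\tau)-\phi(t-\tau)}{\tau^2}\,d\tau=\pi|\partial|\phi(t).$$
Together with (15), this shows that
$$\sum_i\phi_ie_i(z)=2\sum_i\phi_i\,z_i\cdot(Lz)_i-\sum_i|z_i|^2(L\phi)_i$$
is bounded. On a block $I$ of $m$ consecutive sites with mean $\bar z_I$, we have $\sum_I|z_i-\bar z_I|^2\le Cm\sum_Ie_i(z)$. Taking $m=\lfloor\delta\kappa\rfloor$, we see that $z$ is locally within $O(\sqrt\delta)$ in $L^2$ of a bounded step function with $O(1/\delta)$ steps. So $z$ is precompact in $L^2_{\rm loc}$.

Along a subsequence, $z\to\zeta$ a.e. and in $L^2_{\rm loc}$, and $\kappa Lz\to\psi$ weakly in $L^2_{\rm loc}$, with $|\psi|\le M$. The convergence of $\kappa L\phi$ identifies $\psi=\pi|\partial|\zeta$. For each $\theta\in G$, the inequality
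$$(\kappa Lz+\nabla f(z)-g)\cdot(\theta-z)\ge0$$
passes to the limit, since one factor converges weakly and the other strongly. Thus $\zeta$ is a stationary profile with $H(0,1)=\lim v_j\in[\epsilon',\epsilon_*]$. This contradicts Lemma 3 and proves (16).

By (10) and (16), $\sum_iw_if(z_i)\le C\sum_jw_jv_j\le o(1)+C/A$ for every $A$. So this sum tends to zero, and $\|z\|\to0$ by A4a). By (12) and (15), $D(z)\to0$ as well. This contradicts $\mathcal E(z)\ge\epsilon/4$. ∎

We now fix such an $\epsilon$, with $2\epsilon<\min(1,c_*r^2)$. Put $\Gamma(u)=(h,\kappa Lu+\nabla f(u))$. Since $\nu_i\cdot h_i\le0$, (13) gives
$$(h,\kappa Lz+\nabla f(z))\ge\lambda\|h\|^2-\|F\|\|h\| .$$
Apply (12) to $h$, and use (14) and the Lipschitz bound on $\nabla f$. For large $R$ and $V(u)\le1$, we get
$$\Gamma(u)\ge M\|h\|^2-C(\log R/R)^2 .$$
The lower bound $R^{-3/2}$ of Lemma 4 dominates $(\log R/R)^2$. We can therefore fix $R$ and $c_R>0$ such that, for all $\kappa\ge R_0$,
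$$\Gamma(u)\ge-C\ \text{ if }V(u)\le1,\qquad\lambda\Gamma(u)\ge c_R\ \text{ if }V(u)\in[\epsilon/2,2\epsilon]. \tag{17}$$

**Step 5:** *A Lyapunov function for the algorithm.*

For an integer $\ell\le N$, let $(Sx)_i=\frac1\ell\sum_{j=i}^{i+\ell-1}x_j$ and
$$\omega_i=\sup_{\theta\in G}\Big|\frac1\ell\sum_{j=i}^{i+\ell-1}\nabla f_j(\theta)-\nabla f(\theta)\Big| .$$
Given $\beta\in(0,1)$, call the center $a$ *good* if $\sum_iP_y(i-a)\omega_i\le\beta$ for all $y\ge1$.

For fixed $\beta$ and all large $\ell$, at least $7N/8$ centers are good, except with probability exponentially small in $N$. Indeed, a finite net of $G$ and the variance bound $M^2/\ell$ for sampling without replacement show that $\mathbb E\omega_i\to0$ as $\ell\to\infty$, uniformly in the other parameters. Exchanging two seats changes $\bar\omega$ by at most $4M/N$, so $\bar\omega$ concentrates by Azuma's inequality. Finally, by the Hardy–Littlewood maximal inequality, the fraction of centers that are not good is at most $C\bar\omega/\beta$.

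At time $n$ we use the objects of Step 3 with $\kappa=\kappa_n:=p_{n+1}/\gamma_{n+1}$, which increases to infinity. Set
$$U_n=V(S\theta_n)+\beta\|\theta_n\|^2,\qquad D_n=D(\theta_n).$$

**Lemma 5.** *One can fix $\beta$, then any large $\ell$, so that for large $n$ and every good center, on the event $\{U_n\le2\epsilon\}$,*
$$\mathbb E_nU_{n+1}\le U_n-\tfrac\beta8\gamma_{n+1}D_n+C\gamma_{n+1}\mathbf 1_{\{U_n<\epsilon\}}. \tag{18}$$

*Proof.* The constants in this proof do not depend on $\beta$ or $\ell$. Take $n$ so large that $\kappa\ge\max(\ell,R_0)$ and $\gamma\le1$, and keep $\kappa$ frozen for the moment. Write $x=\theta_n$, $\tilde x=\tilde\theta_{n+1}$, $x^+=W\tilde x$, $u=Sx$ and $D=D_n$. By (10), shifts by at most $\Lambda$ are uniformly bounded for $\|\cdot\|$. Using the minimizer $z$ for $u$ as a competitor,
$$V(Sx^+)\le V(u)+\lambda\big(h,S(x^+-x)\big)+\tfrac\lambda2\|S(x^+-x)\|^2. \tag{19}$$

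*Linear term.* We have $\tilde x_j-x_j=\gamma Y_j-\tilde\nu_j$, where $\tilde\nu_j\in\mathcal N_G(\tilde x_j)$ and $|\tilde\nu_j|\le\gamma|Y_j|$. Let $i\le j<i+\ell$. Then $|x_j-u_i|\le C\ell\sqrt{e_j(x)}$, and since $z_i\in G$,
$$-h_i\cdot\tilde\nu_j\le(\tilde x_j-u_i)\cdot\tilde\nu_j\le\gamma|Y_j||x_j-u_i|+\gamma^2|Y_j|^2 .$$
Also, the average of $\nabla f_j(x_j)$ over these $j$ differs from $\nabla f(u_i)$ by at most $\omega_i+\frac M\ell\sum_j|x_j-u_i|$.

The gossip contributes $\mathbb E_nS(W-I)\tilde x=-pLu-pSL\,\mathbb E_n(\tilde x-x)$. The convolution kernel of $SL$ has $\ell^1$ norm at most $2\sum_kJ(k)\min(1,|k|/\ell)\le C\ell^{-1/2}$. As $p=\gamma\kappa$ and the center is good,
$$\mathbb E_n\big(h,S(x^+-x)\big)\le-\gamma\Gamma(u)+C\gamma\big(\beta+\ell\sqrt{D/\kappa}+\ell^{-1/2}+\gamma\big).$$

*Quadratic term.* For a bounded sequence $y$, averaging over an intermediate site gives
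$$|(Sy)_{i+1}-(Sy)_i|^2=\ell^{-2}|y_{i+\ell}-y_i|^2\le C\big(e_i(y)+e_{i+\ell}(y)\big)/\ell .$$
Use this for the terms $|k|\le\ell$ of $L$, and Cauchy–Schwarz for the others. This gives
$$\|LSy\|^2\le C(1+\log\ell)^2D(y)/(\kappa\ell).$$
Applying A3c) to the coordinates of $S$ gives $\mathbb E\|S(W-\mathbb EW)y\|^2\le C\gamma D(y)/\ell$ for $y\in G^N$. With $y=\tilde x$ and (2), we obtain
$$\mathbb E_n\|S(x^+-x)\|^2\le C\gamma\big(\gamma+\ell^{-1/2}D\big).$$

*The term $\|x\|^2$.* By (2), (3) and (11),
$$\mathbb E_n\|x^+\|^2\le\|x\|^2-\tfrac\gamma4D+C\gamma .$$

*Change of $\kappa$.* Replacing $\kappa_n$ by $\kappa_{n+1}$ multiplies $\kappa$ and every $w_i$ by at most $1+C/n$. All terms defining $U$ are nonnegative and $U\le C$, so this adds at most $C/n\le C\gamma n^{\xi-1}$.

Altogether,
$$\frac{\mathbb E_nU_{n+1}-U_n}\gamma\le-\lambda\Gamma(u)-\frac\beta4D+C\Big(\beta+\ell\sqrt{D/\kappa}+\frac{1+D}{\sqrt\ell}+\gamma+n^{\xi-1}\Big).$$
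Choose $\beta$ so that $C\beta\le c_R/2$ and $\beta\|x\|^2\le\epsilon/2$ on $G^{\mathbb Z}$. For $\ell$ large and then $n$ large, Young's inequality bounds the last term by $c_R+\beta D/8$. If $U_n\in[\epsilon,2\epsilon]$, then $V(u)\in[\epsilon/2,2\epsilon]$. So (17) gives (18). ∎

From now on $\beta$ and $\ell$ are fixed in terms of the data.

**Step 6:** *Among many well-placed arcs, one survives.*

We now display the center $a$ in the notation.

**Lemma 6.** *There are $\delta>0$ and $n_0$, depending only on the data, with the following property. Let $n_1\ge\max(n_0,s)$. Let $\mathcal A$ be an $\mathcal F_{n_1}$-measurable set of $K\ge1$ good centers with $\sum_{a\in\mathcal A}\|\theta_{n_1}\|_a^2\le\delta K$. Then*
$$\mathbb P(\theta_n\not\to0\mid\mathcal F_{n_1})\le CN^{2-\chi}/K^2 .$$

*Proof.* The periodized weights $\hat w_i^a=\sum_kw^a_{i+kN}$ satisfy
$$\hat w^a_i\le C(\kappa_n^{-1}+N^{-1}),\qquad\sum_{i\in\mathbb Z_N}\hat w_i^a\le2,\qquad\sum_{a\in\mathbb Z_N}\hat w_i^a\le2 .$$
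By the comparison used in (19), $U^a_{n+1}$ has coefficients $(C\hat w_i^a)$ as a function of $\theta_{n+1}$. Thus (4) gives
$$\mathrm{Var}_nU_{n+1}^a\le C(\kappa_n^{-1}+N^{-1})\gamma D_n^a+C\gamma^2 .$$

Let $\phi(t)=((t-\epsilon)^+)^2$ and $Z_n^a=\phi(U_n^a)+BU_n^a/\kappa_n$. Since $\phi'$ is 2-Lipschitz, $\mathbb E\phi(U)\le\phi(\mathbb EU)+\mathrm{Var}\,U$. On $\{U_n^a\le2\epsilon\}$, (18) gives $\phi(\mathbb E_nU^a_{n+1})\le\phi(U^a_n)+C\gamma^2$. Choose the constant $B$ so that the term $-B\beta\gamma D^a_n/(8\kappa_n)$ absorbs the term $C\gamma D^a_n/\kappa_n$ of the variance. On the same event,
$$\mathbb E_nZ^a_{n+1}\le Z_n^a+C\gamma^2/p+C\gamma D_n^a/N. \tag{20}$$

Take $n_0$ so large that Lemma 5 applies, that $B\le\kappa_{n_0}$, and that the terms $C\gamma^2/p$ sum to at most $\epsilon^2/4$ from time $n_0$ on. Then $Z_n^a\le C\|\theta_n\|_a^2$, and we choose $\delta$ with $C\delta\le\epsilon^2/4$. This $\delta$ remains valid if $n_0$ is increased.

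Let $T_a$ be the first $n\ge n_1$ with $U_n^a>2\epsilon$, and let $\mathcal Z_n=\sum_{a\in\mathcal A}Z^a_{n\wedge T_a}$. Let $\mathcal M$ be its martingale part. Summing (20) and using $\sum_a\gamma D_n^a/N\le2p\,\bar e(\theta_n)$, we get
$$\mathcal Z_n\le\epsilon^2K/2+C\Sigma+\mathcal M_n .$$
Given $\mathcal F_n$, the coefficients of $\mathcal Z_{n+1}$ are bounded by $C$. So (4), Lemma 2 and Doob's inequality give $\mathbb E_{n_1}\sup_n\mathcal M_n^2\le CN^{2-\chi}$.

If all $T_a$ are finite, then $\mathcal Z_n\ge\epsilon^2K$ eventually. This has conditional probability at most
$$CN^{1-\chi}/K+CN^{2-\chi}/K^2\le CN^{2-\chi}/K^2 .$$
If some $T_a$ is infinite, then $\|S\theta_n\|_a^2\le2\epsilon/c_*<r^2$ for all $n\ge n_1$. Since $\Delta(\theta_n)\to0$ and $\sum_iw_i\ge1$, we get $\limsup|\bar\theta_n|<r$. Lemma 2 then gives $\theta_n\to0$. ∎

**Step 7:** *Many well-placed arcs appear.*

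Constants may now depend on $q$ and $s$. Let $n_1=\max(n_0,s+1)$ under A5a), and $n_1=s$ under A5b). There are $m$ and $\delta'>0$, independent of $N$, such that $\|x\|_a^2\le\delta/4$ at time $n_1$ whenever
$$|x_i|\le\delta'\quad\text{for all }|i-a|\le m. \tag{21}$$
Suppose that at least $7N/8$ centers are good. We can then select $N/C$ good centers whose arcs $[a-m,a+m]$ are disjoint and lie in $[1,N/2]$.

Under A5b), these centers satisfy (21) for $x=\theta_s$ independently, each with probability at least $1/C$. Let $\mathcal A$ be the set of those that do. By Chebyshev's inequality, $K=|\mathcal A|\ge N/C$ except with probability $C/N$. Lemma 6 concludes.

Under A5a), the same argument applies to $x=\tilde\theta_{n_1}$ given $\mathcal F_{n_1-1}$. Indeed, $|\tilde\theta_{n_1,i}|\le\delta'$ as soon as $Y_{n_1,i}$ falls in a ball of radius $\delta'/\gamma_{n_1}$ with bounded center.

It remains to perform one gossip step. Let $\Psi=\sum_{a\in\mathcal A}\|\cdot\|_a^2$, and condition on $\mathcal F_{n_1-1}$ and $Y_{n_1}$. By (3) and (11), the mean of $\Psi(\theta_{n_1})$ is at most $K(\delta/4+C'/\kappa_{n_1})$, where $C'$ depends only on the data. We take $n_0$ large enough for this to be at most $\delta K/2$. The variance is at most $CN$ by A3c). So $\Psi(\theta_{n_1})\le\delta K$ except with probability $C/N$, and Lemma 6 concludes again. ∎

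## 5. Proofs of the Negative Results

### 5.1 Proof of Theorem 2

Let $o=(1,0)\in\mathbb R^2$. Let $\psi_0\ge0$ be smooth, equal to 1 within distance $1/4$ of $o$, and zero beyond distance $1/2$. On $G=\{x\in\mathbb R^2:|x|\le3\}\times[0,1]$, put
$$f(x,y)=f_0(x)+\varepsilon\Big[\tfrac12(1-y)(1+3y)+A|x|^2y\Big],\qquad f_0(x)=\tau|x|^2+\psi_0(x).$$
The positive constants $\tau,A,\varepsilon$ are chosen below, in this order, with $\varepsilon A\le1$. A direct computation gives A4 with $\theta_*=(0,1)$ and $f(\theta_*)=0$. Moreover $f(x,0)\ge\varepsilon/2$. It therefore suffices to drive all the $y$ coordinates to zero.

**Step 1:** *Length scale and energy.*

The symbol of $L$ is $\hat J(t)=\sum_kJ(k)(1-\cos kt)$. It is positive on $(0,\pi]$. At zero, it is equivalent to a constant times $|t|^{\sigma-1}$, $t^2\log(1/|t|)$ or $t^2$, according to whether $\sigma<3$, $\sigma=3$ or $\sigma>3$.

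Let $\alpha=\min(\sigma-1,2)$ and fix $\alpha'\in(1,\alpha)$. For large $\kappa$, let $1/m$ be the smallest positive root of $\kappa\hat J=1$. Then $m$ is nondecreasing and regularly varying in $\kappa$, with index $1/\alpha$. Moreover $\kappa\hat J(t/m)\to|t|^\alpha$ as $\kappa\to\infty$, and
$$C^{-1}\min(t^2,|t|^{\alpha'})\le\kappa\hat J(t/m)\le C(1+t^2)\qquad(|t|\le\pi m). \tag{22}$$

In this section, we use the notation
$$(x,x')=\frac1m\sum_{i\in\mathbb Z_N}x_i\cdot x_i',\qquad\mathcal E(x)=\frac\kappa2(x,Lx)+\frac1m\sum_{i\in\mathbb Z_N}f_0(x_i).$$
The gradient of $\mathcal E$ is $g=\kappa Lx+\nabla f_0(x)$. Cauchy–Schwarz over the nonzero Fourier frequencies $t$ of $\mathbb Z_N$, followed by (22), gives for $|k|\le m$
$$|x_{i+k}-x_i|^2\le\frac{2m\,\mathcal E(x)}N\sum_{t\ne0}\frac{|e^{\mathrm ikt}-1|^2}{\kappa\hat J(t)}\le C\,\mathcal E(x)\Big(\frac{|k|}m\Big)^{\alpha'-1}. \tag{23}$$
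This is where $\sigma>2$ is used.

Choose $e_0\in(0,1)$, independently of $\tau$, with $Ce_0\le1/64$ in (23). If $\mathcal E(x)\le e_0$ and $N\ge2m$, then no $x_i$ is within $1/8$ of $o$. Otherwise, more than $m$ agents would have $\psi_0=1$.

Take a smooth $\zeta_0:\mathbb R\to\mathbb R^2$ which vanishes outside $[-1,0]$ and goes once around the unit circle centered at $o$. Start from $y_i=1$ and $x_i=\zeta_0(i/(\rho m))$ for $-N<i\le0$, where $m$ corresponds to $\kappa_s$. At most $\rho m+1$ agents are away from $\theta_*$. As $N\to\infty$ and then $s\to\infty$, the initial energy tends to a limit bounded by $C(\rho^{1-\alpha}+\tau\rho)$. Fix $\rho$, and then $\tau$, so that this limit is less than $e_0/4$.

**Step 2:** *An energy level without near-equilibria.*

We claim that there are $e\in(e_0/2,e_0)$ and $c\in(0,e_0/4)$ such that
$$\kappa\ge1/c,\quad m\le cN,\quad|\mathcal E(x)-e|\le c\quad\Longrightarrow\quad\|g\|\ge c. \tag{24}$$

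On $H^{\alpha/2}(\mathbb R;\mathbb R^2)$, let
$$\mathcal E_\infty(\zeta)=\int\tfrac12\big||\partial|^{\alpha/2}\zeta\big|^2+f_0(\zeta).$$
This space embeds into the continuous functions vanishing at infinity, and $\psi_0$ vanishes near 0. Hence $\mathcal E_\infty$ is $C^\infty$, and its Hessian is a compact perturbation of an isomorphism. The same holds for $\sum_{l\le k}\mathcal E_\infty(\zeta^l)$ on the $k$-fold product.

By the implicit function theorem, the critical points of such a functional lie locally on a finite-dimensional smooth manifold. By Sard's theorem and separability, its critical values form a null set (this argument is due to Pohozaev [27]). We can thus choose $e$ which is not a finite sum of critical values of $\mathcal E_\infty$.

If (24) fails for every $c$, there is a sequence with $\kappa\to\infty$, $N/m\to\infty$, $\mathcal E(x)\to e$ and $\|g\|\to0$. The norm $\|x\|^2\le\mathcal E(x)/\tau$ is bounded. By (23), the sites with $|x_i|\ge1/2$ are covered by a bounded number of arcs of length $m$. After extraction, they lie within distance $O(m)$ of $k$ centers whose mutual distances, divided by $m$, tend to infinity.

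Rescale by $m$ around the $l$th center. By (23), a subsequence converges locally uniformly to some $\zeta^l\in L^2$. For a sampled test function $\phi$, $\kappa L\phi$ converges to $|\partial|^\alpha\phi$ by the convergence of the symbols and (22). It is also dominated by $C_\phi/(1+t^2)$. Hence $|\partial|^\alpha\zeta^l+\nabla f_0(\zeta^l)=0$, so $\zeta^l\in H^\alpha$ is a critical point of $\mathcal E_\infty$.

The function $\Theta(x)=f_0(x)-\frac12x\cdot\nabla f_0(x)$ vanishes for $|x|\le1/2$. Therefore
$$e=\lim\Big(\mathcal E(x)-\tfrac12(g,x)\Big)=\lim\frac1m\sum_i\Theta(x_i)=\sum_{l\le k}\int\Theta(\zeta^l)=\sum_{l\le k}\mathcal E_\infty(\zeta^l).$$
This contradicts the choice of $e$ and proves (24).

**Step 3:** *The loop persists until it fills a fixed fraction of the circle.*

For large $s$, the projection never acts on $x$. Indeed, the local step contracts $x_i$ when $|x_i|\ge3/2$, and moves it by $O(\gamma)$ otherwise. Hence
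$$x^+=x-\gamma(g+v),\qquad v=2\varepsilon A\,W(yx)-pL\nabla f_0(x).$$
Since $0\le pL\le I$,
$$\|pL\nabla f_0(x)\|^2\le\big(\nabla f_0(x),pL\nabla f_0(x)\big)\le C\gamma\,\mathcal E(x).$$
So $\|v\|^2\le C(\varepsilon^2A^2+\gamma)$ when $\mathcal E(x)\le1$.

The gradient of $\mathcal E$ is $(\gamma^{-1}+C)$-Lipschitz, and updating $\kappa$ and $m$ multiplies $\mathcal E$ by at most $1+C/n$. Thus, while $\mathcal E_n\le1$,
$$\mathcal E_{n+1}\le\mathcal E_n-\tfrac\gamma4\|g\|^2+C\gamma\big(\varepsilon^2A^2+\gamma+n^{\xi-1}\big).$$
If $\varepsilon A$ is small and $s$ is large, then (24) and induction give $\mathcal E_n\le e$ as long as $m_n\le cN$.

During that period, $\sum_ix_i\cdot(Lx)_i\le2m/\kappa$. This is small for large $s$, because $\kappa\ge m^{\alpha'}/C$ by (22). So $|x_{i+1}-x_i|$ and $|x_i^+-x_i|$ are less than $1/100$, while all $x_i$ stay at distance at least $1/8$ from $o$. The closed polygon $(x_i)$ therefore keeps winding once around $o$. Hence some $|x_i|\ge1$, and (23) gives
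$$\frac1N\sum_i|x_i|^2\ge\frac{m_n}{4N}. \tag{25}$$

**Step 4:** *The loop pushes the whole network into the trap.*

Put $A=24/c$ and $Q=\frac1N\sum_iy_i^2=\bar y^2+\Delta(y)$. Once $m_n\ge cN/2$, (22) gives $\kappa L\ge c'>0$ on vectors of mean zero. From then on,
$$Q^+\le Q-\frac{2\gamma\varepsilon}N\sum_iy_i\big(1-3y_i+A|x_i|^2\big)-c'\gamma\Delta(y)+C\gamma^2. \tag{26}$$

Consider the period $I=\{n:cN/2\le m_n\le cN\}$. There, (25) gives
$$\frac1N\sum_iy_i\big(A|x_i|^2-2\big)\ge\bar y-9A\sqrt{\Delta(y)}\ge Q-9A\sqrt{\Delta(y)}.$$
It follows that
$$Q^+\le(1-2\gamma\varepsilon)Q+81\gamma\varepsilon^2A^2/c'+C\gamma^2\qquad\text{on }I .$$
As $N\to\infty$, the endpoints of $I$ tend to infinity and their ratio tends to a constant larger than one. Since $\xi<1$, $\sum_I\gamma_n\to\infty$. Choose $\varepsilon$ so small that Step 3 applies, $81\varepsilon A^2/c'\le1/100$ and $6\varepsilon\le c'$. Then $Q\le1/100$ at the end of $I$, for all large $N$.

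Afterwards, as long as $Q\le1/36$, we have
$$\frac1N\sum_iy_i(1-3y_i)=\bar y-3\bar y^2-3\Delta(y)\ge\frac Q2-3\Delta(y).$$
So (26) gives $Q^+\le(1-\gamma\varepsilon)Q+C\gamma^2$. For large $N$ the remaining sum of $\gamma_n^2$ is small. Thus $Q$ stays below $1/36$ and tends to zero. ∎

### 5.2 Proof of Theorem 3

Put the origin at $\theta_\circ$. Let $g_n=1-\rho_n$, and assume that $\mathsf S=\sum_{n>s}\gamma_n^2/g_n$ is finite. With $y_n^2=\mathbb E\Delta(\theta_n)$, we have $y_s=0$ and
$$y_n^2\le(1-g_n)(y_{n-1}+M\gamma_n)^2\le(1-g_n/2)y_{n-1}^2+2M^2\gamma_n^2/g_n .$$
Hence $\sum g_ny_{n-1}^2\le4M^2\mathsf S$. By Cauchy–Schwarz, $\sum\gamma_ny_{n-1}\le2M\mathsf S$.

Inequality (5) still holds. Stop it at the first time $T$ when $|\bar\theta_n|>r$. By A4b), $r^2\,\mathbb P(T<\infty)\le C\mathsf S$. On $\{T=\infty\}$, the argument following (5) gives $Q_n\to0$. ∎

## 6. Application: Ergodic Power Allocation

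Consider the interference channel of [5], with fixed numbers of links and subchannels and with bounded random gains. The feasible powers form a polytope $G$. Let $f$ be minus the ergodic weighted sum rate, plus a linear price $v\cdot\theta$ on power. This function is smooth near $G$ and in general nonconvex. By Section 3.1, it satisfies A4 for almost every $v$.

Suppose that $N$ agents observe independent channel samples with a common law, and draw their initial allocations independently and uniformly in $G$. Let them run the algorithm with the pairwise scheme of Lemma 1, $J(k)=k^{-2}$ and $s\ge n_0$. The analysis of [5, 6] leads to a Kuhn–Tucker allocation. By Theorem 1, all agents converge to the globally optimal allocation with probability $1-O(N^{-\chi})$. Here the number of links is fixed while $N$ grows. The case of one agent per link, where $d$ grows with $N$, is not covered.
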